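# The Last Policy of KL-Entropy-Regularized RL is Minimax Optimal in Õ(H) Iterations, and Extra Samples Can Spoil It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much Kullback–Leibler regularization mirror descent value iteration (MDVI) needs for its last policy to be nearly minimax optimal with a generative model. Let $H$ be the effective horizon. Kozuno et al. (2022) prove optimality of a non-stationary policy when MDVI averages over $H$ iterations, and of the last policy when it averages over $H^2$ iterations. We show that the right scale for the last policy depends on whether the batch size is constant. With a constant batch, averaging over $H$ iterations is necessary and sufficient, up to logarithms. If the batch is doubled in two out of every four iterations, the threshold after burn-in moves to $H^2$. At scale $H$, these extra samples multiply the worst-case loss by $\sqrt H$. The upper bound rests on a dimension-free inequality for maxima of stationary Gaussian sequences.

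## 1 Introduction

A generative model of a Markov decision process (MDP) returns a sampled next state for any state-action pair that the learner names. With $X$ states, $A$ actions, discount factor $\gamma$ and $H=1/(1-\gamma)$, about $XAH^3/\varepsilon^2$ samples are necessary and sufficient for finding an $\varepsilon$-optimal policy.

Kozuno et al. (2022) showed that MDVI (Geist et al., 2019; Vieillard et al., 2020) attains this rate. MDVI acts on a moving average of its Q-value estimates. The weight $\alpha$ of the average is set by the relative strength of the Kullback–Leibler (KL) and entropy penalties. We call $L=1/(1-\alpha)$ the *memory* of the algorithm.

Their two theorems use two different memories. With $L=H$, the algorithm stops after $\widetilde O(H)$ iterations, but the guarantee is for a non-stationary policy that replays all past policies. For the last policy they take $L=H^2$, which costs $\widetilde O(H^2)$ iterations and narrows the range of $\varepsilon$. In this paper, we ask which memory the last policy really needs. The answer has three parts.

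First, with a constant batch size, $L=H$ suffices. The last policy of the unmodified algorithm is nearly minimax optimal after $\widetilde O(H)$ iterations for all $\varepsilon\le 1/\sqrt H$. This improves the known last-policy guarantee by a factor of $H$ in iterations and $\sqrt H$ in the range of $\varepsilon$.

Second, no shorter memory suffices. For every $L\le H$ and small $\varepsilon$, the sample complexity of the last policy is $\widetilde\Theta(H^5/(L\varepsilon)^2)$ per state-action pair. The case $L=1$ is plain sampled value iteration, so KL regularization saves exactly a factor of $H^2$.

Lastly, the first conclusion fails if the algorithm is given *more* data. Suppose that the batch is doubled in two out of every four iterations. On an MDP of constant size, the loss of the last policy at $L=H$ then exceeds the constant-batch guarantee by a factor of order $\sqrt H$. The gap closes only when $L$ is of order $H^2$. Thus the memory chosen by Kozuno et al. cannot be improved by any analysis that remains valid when batches are enlarged.

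## 2 Related work

**Learning with a generative model.** Lower bounds and optimal model-based methods are given by Azar et al. (2013), Sidford et al. (2018), Agarwal et al. (2020) and Li et al. (2020). Optimal model-free methods that return stationary policies are known for $\varepsilon\le1$ (Sidford et al., 2018), for $\varepsilon\le\sqrt H$ (Jin et al., 2024), and for all $\varepsilon<H$ (Chen et al., 2026). Jia and Lan (2026) reach the optimal rate with variance-reduced mirror descent. These methods use epochs and variance reduction. We do not improve their sample counts or accuracy ranges. Our subject is what the plain regularized iteration achieves.

**Last and non-stationary policies.** A greedy policy can lose $H$ times the error of its value estimate (Singh and Yee, 1994). Scherrer and Lesner (2012) remove this factor from approximate value iteration by using non-stationary policies. The closest work to ours is Kozuno et al. (2022), and we follow their error decompositions. Kitamura et al. (2023) extend the non-stationary guarantee to linear MDPs, and anticipate that a last-policy version would need a narrower range of $\varepsilon$. For unregularized sampled value iteration, or phased Q-learning (Kearns and Singh, 1999), the bound quoted by Jin et al. (2024) is $\widetilde O(XAH^7/\varepsilon^2)$. We show that the exact exponent is 5.

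**Gaussian tools.** The proof of Lemma 1 integrates along a stationary Gaussian path, an idea from the Maurey–Pisier proof of concentration (Pisier, 1986). There the velocity of the path is independent of its position. Here it is not, and we use a change of measure in the spirit of the monotone shifts of Üstünel and Zakai (2000). We are not aware of an earlier statement of the lemma. We pass from sampling errors to Gaussian errors with a coupling of Rio (2009a).

## 3 Preliminaries

The MDP has $X$ states, at most $A$ actions at each state, known rewards $r(x,a)\in[-1,1]$, and transition matrix $P$. We write $z=(x,a)$ for a state-action pair. A stationary policy acts on Q-functions by $(\pi q)(x)=\sum_a\pi(a|x)q(x,a)$. The value of a policy is $v^\pi$, the optimal value is $v^*$, and the *loss* of $\pi$ is $\|v^*-v^\pi\|_\infty$. A policy is $\varepsilon$-optimal if its loss is at most $\varepsilon$.

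For $\alpha\in[0,1)$ and a failure probability $\delta\in(0,1)$, we set
$$L=\frac1{1-\alpha},\qquad T=\max\{H,L\},\qquad \iota=\max\Big\{2,\log\frac{XA}\delta\Big\}.$$

## 4 Mirror Descent Value Iteration and Main Results

MDVI with KL coefficient $\tau$ and entropy coefficient $\kappa$ has weight $\alpha=\tau/(\tau+\kappa)$. Like Kozuno et al. (2022), we study the limit $\tau,\kappa\to0$ at fixed $\alpha$. Remark 1 covers positive temperature.

Fix deterministic batch sizes $M_1,M_2,\dots$. Let $\widehat P_k$ be the empirical transition matrix of $M_k$ fresh samples at each pair, with all samples independent. Starting from $s_0=0$ and $w_0=v_0=0$, MDVI computes
$$q_k=r+\gamma\widehat P_kv_{k-1},\quad s_k=q_k+\alpha s_{k-1},\quad w_k(x)=\max_as_k(x,a),\quad v_k=w_k-\alpha w_{k-1}.$$
Let $\pi_k$ be a deterministic greedy policy for $s_k$. After $K$ iterations, the *last policy* is $\pi_K$. The *non-stationary policy* $\pi'_K$ plays $\pi_K,\pi_{K-1},\dots,\pi_1$ in turn, and then $\pi_0$ forever.

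**Why can the last policy lose more?** It is greedy for a backup of $w_{k-1}$, but it is played repeatedly, as if $w_{k-1}=w_k$. This costs up to about $(H/L)\|w_k-w_{k-1}\|_\infty$ in addition to the statistical error.

**Why does a constant batch help?** Maximization turns noise into an upward bias of $w_k$. With a constant batch, the leading part of the noise is stationary, and the bias cancels in $w_k-w_{k-1}$. With a varying batch, the bias can oscillate. The algorithm may then prefer a costly self-loop, because its estimate still contains the larger bias of the previous iteration.

**Main theoretical results.** The first theorem gives upper bounds. Part (a) is the main one. Parts (b) and (c) are versions, for general $\alpha$, of the two theorems of Kozuno et al.

**Theorem 1.** There is an absolute constant $c_1\ge1$ with the following property. Suppose that $M_k\ge M\ge c_1H^2T\iota$ for all $k$, and that $K\ge5T\log M$. Put $R=\sqrt{H^3\iota/(LM)}$. Each of the following holds with probability at least $1-\delta$.

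- (a) If $M_k=M$ for all $k$, the loss of $\pi_K$ is at most $c_1R\,(1+\sqrt{H/L})$.
- (b) For any such schedule, the loss of $\pi_K$ is at most $c_1R\,(1+\sqrt{H^2/L})$.
- (c) For any such schedule, the loss of $\pi'_K$ is at most $c_1R$.

The next theorem determines the sample complexity for a constant batch.

**Theorem 2.** Let $\alpha\le\gamma$ and $M_k=M$ for all $k$.

- (a) Let $\varepsilon\le\sqrt H/L$, and set
$$M=\Big\lceil\frac{4c_1^2H^4\iota}{L^2\varepsilon^2}\Big\rceil,\qquad K=\lceil5H\log M\rceil.$$
Then $\pi_K$ is $\varepsilon$-optimal with probability at least $1-\delta$.
- (b) Let $H\ge6$ and $\varepsilon\le1$. Suppose that, for some $(K,M)$, the policy $\pi_K$ is $\varepsilon$-optimal with probability at least $0.96$ on every MDP with three states and at most two actions. Then $K>H/3$ and $M\ge H^4/(20L\varepsilon)^2$.

For $\alpha=\gamma$, part (a) uses $\widetilde O(XAH^3/\varepsilon^2)$ samples whenever $\varepsilon\le1/\sqrt H$.

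The last theorem shows that Theorem 1(b) is tight. Its constant is very large, so it is a statement about growth in $H$.

**Theorem 3.** There is an absolute constant $c_2$ with the following property. Let $c_2\le L\le H^2/c_2$ and $M\ge c_2H^2T$. Use the schedule
$$M_k=M\ \text{ if }k\equiv0,1\pmod 4,\qquad M_k=2M\ \text{ if }k\equiv2,3\pmod4.\tag{1}$$
There is an MDP with at most $c_2$ states and two actions such that, for every $K\ge5T\log M$, with probability at least $0.9$,
$$\|v^*-v^{\pi_K}\|_\infty\ge\frac{H^{5/2}}{c_2L\sqrt M}.$$

Take $\alpha=\gamma$ and fix $\delta$. On this MDP, the loss is $O(H/\sqrt M)$ if every batch has size $M$, and also if every batch has size $2M$. Under schedule (1) it is $\Omega(H^{3/2}/\sqrt M)$. A run covered by Theorem 3 therefore needs $\Omega(H^4/\varepsilon^2)$ samples per pair.

## 5 Proofs of the Main Results

**Notation.** The letter $C$ denotes absolute constants that may change from line to line. We write $\nabla f_k=f_k-f_{k-1}$, and $|\cdot|_p$ for the $\ell_p$ norm of a sequence of coefficients.

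For a random vector $Y$ with at most $XA$ coordinates, let $[\![Y]\!]=(\mathbb E\|Y\|_\infty^\iota)^{1/\iota}$. The choice of $\iota$ and Markov's inequality give
$$[\![Y]\!]\le e\max_z\|Y(z)\|_{L^\iota},\qquad \mathbb P\big(\|Y\|_\infty>e[\![Y]\!]\big)\le\delta.\tag{2}$$

Let $\mathcal D_x$ be the set of sequences $\mu=(\mu_t)_{t\ge0}$ of state-action distributions generated from $x$ by deterministic, possibly time-dependent, Markov policies. For a sequence $Y=(Y_t)_{t\geq0}$ of Q-functions, put
$$\mathcal N(Y)=\max_x\sup_{\mu\in\mathcal D_x}\sum_{t\ge0}\gamma^t\langle\mu_t,|Y_t|\rangle .$$

Finally, define
$$\sigma^2=\gamma^2\big(P(v^*)^2-(Pv^*)^2\big),\qquad \varepsilon_k=\gamma(\widehat P_k-P)v_{k-1},\qquad E_k=\sum_{j=1}^k\alpha^{k-j}\varepsilon_j,$$
and $L_k=L(1-\alpha^k)$. Since $\sum_{j=1}^k\alpha^{k-j}v_{j-1}=w_{k-1}$, we have
$$s_k=L_kr+\gamma Pw_{k-1}+E_k.\tag{3}$$

### 5.1 Proof of Theorem 1 (Upper Bounds)

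The key lemma says that a maximum of jointly stationary Gaussian sequences moves no faster than its fastest member, up to a constant. The number of sequences plays no role. It is proven in Appendix A.

**Lemma 1.** Let $(U(k))_{k\in\mathbb Z}$ be a centered stationary Gaussian sequence in $\mathbb R^n$ with $\operatorname{Var}(\nabla U_i(k))\le\nu^2$ for every $i$. Let $F(k)=\max_i(b_i+U_i(k))$, where $b\in\mathbb R^n$. Then
$$\mathbb E\,e^{\lambda\nabla F(k)}\le e^{2\lambda^2\nu^2}\qquad\text{for all }\lambda\in\mathbb R.$$

We will apply it to a maximum over policies. For this we need the total variance technique of Azar et al. (2013) in a form that holds along every policy. See Appendix B.

**Lemma 2.** Every $\mu\in\mathcal D_x$ satisfies $\sum_t\gamma^t\langle\mu_t,\sigma^2\rangle\le8H^2$. If each $Y_t(z)$ is a centered Gaussian with standard deviation at most $a\sigma(z)$, then $[\![\mathcal N(Y)]\!]\le Ca\sqrt{H^3\iota}$.

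The errors of MDVI are neither Gaussian nor stationary, so we introduce a surrogate. Extend the schedule to $k\le0$ with $M_k\ge M$, keeping it constant or periodic if it is so. Let $g_k(z)\sim N(0,\sigma^2(z)/M_k)$ be independent, and define
$$G_k=\sum_{j\ge0}\alpha^jg_{k-j},\qquad \widetilde w_k(x)=\sup_{\mu\in\mathcal D_x}\sum_{t\ge0}\gamma^t\langle\mu_t,Lr+G_{k-t}\rangle .$$
Note that $\operatorname{Var}G_k(z)\le L\sigma^2(z)/M$. Almost surely the series converge uniformly in $\mu$, and dynamic programming gives
$$\widetilde w_k(x)=\max_a\,(Lr+\gamma P\widetilde w_{k-1}+G_k)(x,a).\tag{4}$$

Let $J=H$ if $M_k=M$ for all $k$, and $J=H^{3/2}$ otherwise. The next two lemmas are proven in Appendix C. The first bounds the surrogate, and the second shows that MDVI tracks it.

**Lemma 3.** For all $k\in\mathbb Z$,
$$[\![\widetilde w_k-Lv^*]\!]\le C\sqrt{H^3L\iota/M},\qquad [\![\nabla\widetilde w_k]\!]\le CJ\sqrt{\iota/M}.$$

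**Lemma 4.** Suppose that $\theta=H\sqrt{T\iota/M}$ is below a sufficiently small absolute constant, and that $K\ge5T\log M$. The variables $g_k$ can be coupled with the samples so that the following holds. Define
$$e_0=8HL,\qquad e_k=\gamma e_{k-1}+L\alpha^k+[\![E_k-G_k]\!].$$
Then $[\![w_k-\widetilde w_k]\!]\le e_k$ for all $k\ge0$, and
$$e_k+H[\![E_k-G_k]\!]\le C\theta J\sqrt{\iota/M}\qquad\text{for all }k\ge K-3.$$

*Proof of Theorem 1.* Lemma 4 applies when $c_1$ is large enough. For a stationary policy $\pi$, equation (3) gives
$$w_K\ge\pi s_K=\pi\big(L_Kr+\gamma Pw_K+E_K-\gamma P\nabla w_K\big).$$
Hence
$$w_K\ge L_Kv^\pi+(I-\gamma\pi P)^{-1}\pi\,(E_K-\gamma P\nabla w_K),$$
with equality for $\pi=\pi_K$. Comparing $\pi_K$ with an optimal policy yields
$$L_K\|v^*-v^{\pi_K}\|_\infty\le2\mathcal N(G_K,G_K,\dots)+2H\|E_K-G_K\|_\infty+2H\|\nabla w_K\|_\infty .$$
By Lemmas 3 and 4, $[\![\nabla w_K]\!]\le CJ\sqrt{\iota/M}$. We bound the other two terms by Lemmas 2 and 4, and use $L_K\ge L/2$. This gives
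$$[\![v^*-v^{\pi_K}]\!]\le C\sqrt{\frac\iota M}\Big(\sqrt{\frac{H^3}L}+\frac{HJ}L\Big).$$
Parts (a) and (b) now follow from (2).

For (c), unroll (3). Every $\mu\in\mathcal D_x$ satisfies
$$w_K(x)\ge\sum_{t<K}\gamma^t\langle\mu_t,L_{K-t}r+E_{K-t}\rangle,$$
with equality for the policy $\pi'_K$. The right side differs from $L$ times the value of the policy by at most
$$\mathcal N(G_K,G_{K-1},\dots)+\gamma^KHL+\sum_{t<K}\gamma^t\big(L\alpha^{K-t}+\|E_{K-t}-G_{K-t}\|_\infty\big).$$
The $L^\iota$ norm of this bound is at most $C\sqrt{H^3L\iota/M}+e_K\le CLR$. Comparing $\pi'_K$ with an optimal policy and applying (2) proves (c). ∎

**Remark 1.** Theorem 1 also holds at any inverse temperature $\beta\ge\sqrt{M/(HL)}\log A$. In that case $\pi_k\propto e^{\beta s_k}$, and $w_k(x)$ is $\beta^{-1}$ times the logarithm of the average of $e^{\beta s_k(x,\cdot)}$. This equals a maximum over randomized actions with a penalty in $[0,\beta^{-1}\log A]$.

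The surrogate then becomes a supremum over randomized Markov policies with deterministic offsets. Lemma 1 applies to finite subsets of a countable dense set of such policies, and Fatou's lemma gives the limit. The only other change is an additive term $H\beta^{-1}\log A\le\sqrt{H^3L/M}$ in the first bound of Lemma 3 and in the two policy comparisons.

### 5.2 Proof of Theorem 2 (Sample Complexity with a Constant Batch)

Part (a) follows from Theorem 1(a). Indeed, $T=H$, the condition on $\varepsilon$ gives $M\ge c_1H^3\iota$, and the loss is at most $2c_1H^2L^{-1}\sqrt{\iota/M}\le\varepsilon$.

For (b), first suppose that $K\le H/3$. At a state $x$, let one action pay $1$ and lead to an absorbing state with reward $0$. Let the other pay $0$ and lead to an absorbing state with reward $1/K$. By (3), the first action has $s_K$-value $L_K$, and the second has $s_K$-value at most $L_K(K-1)/K$. So $\pi_K$ takes the first action and loses $\gamma H/K-1>1$. Therefore $K>H/3$.

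Next, let $\oplus$ and $\ominus$ be absorbing states with rewards $+1$ and $-1$. At $x$, the action *go* pays $0$ and leads to $\oplus$ or $\ominus$ with equal probability. The action *stay* returns to $x$ and pays $-\phi$, where $\phi=\min\{1,H/(20L\sqrt M)\}$. A stationary policy that stays loses $H\phi$.

At the pair $(x,\text{go})$, we have $s_k=E_k$ and $\varepsilon_k=\gamma H(1-\gamma^{k-1})\bar R_k$. Here the $\bar R_k$ are independent averages of $M$ random signs. Since $w_{K-1}(x)\ge E_{K-1}$,
$$s_K(x,\text{stay})-s_K(x,\text{go})\ge-L\phi+(\gamma-\alpha)E_{K-1}-\varepsilon_K .$$
The middle term is symmetric and independent of $\varepsilon_K$.

As $K-1\ge H/6$ and $\gamma\ge5/6$, we have $\gamma(1-\gamma^{K-1})\ge1/8$. The Paley–Zygmund inequality and symmetry give $\mathbb P(\bar R_K\le-1/(2\sqrt M))\ge3/32$. On this event, $-\varepsilon_K\ge H/(16\sqrt M)>L\phi$. Thus $\pi_K$ stays with probability at least $3/64>0.04$. This forces $H\phi\le\varepsilon$, which is the claimed bound on $M$. ∎

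### 5.3 Proof of Theorem 3 (Extra Samples Increase the Loss)

We build a loop whose two actions have the same value and differ only in the *timing* of later visits to a noisy state. One trip around the loop takes an even number of steps. Even and odd iterations therefore accumulate their biases separately.

**Delays.** Let $o$ be an absorbing state with reward $0$, and let $(p_\ell)_{\ell=1}^n$ be a probability vector. A *delay to $y$ with law $p$* uses a deterministic chain $y_{n-1}\to\dots\to y_1\to y_0=y$ with zero rewards. The action enters $y_{\ell-1}$ with probability $p_\ell\gamma^{n-\ell}$, and enters $o$ otherwise. If $v^*(y)=0$, then $\sigma=0$ at all these pairs, and the value of the action in (4) is
$$\gamma^n\sum_\ell p_\ell\,\widetilde w_{k-\ell}(y).\tag{5}$$

**The MDP.** Let $m\ge10$ be an absolute constant chosen below. Rewards are zero unless stated, and $\oplus,\ominus$ are as in Section 5.2.

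- State $y$ has one action. It leads to each of $\oplus,\ominus$ with probability $1/(2H)$, and to $y'$ with probability $\gamma$.
- State $y'$ has one action, a delay to $x$ of length $1+2\,\mathrm{Bin}(m-5,\frac12)$, with $n=2m-9$.
- State $x$ has two actions. Both are delays to $y$ of length $2+2\,\mathrm{Bin}(5,\frac12)$, with $n=12$. The binomial variable is conditioned to be even for one action and odd for the other.
- For $i=1,2$, state $u_i$ has two actions. *Go* reaches $y$ deterministically in $i$ steps. *Stay* returns to $u_i$ and pays $-\phi$, where $\phi\in(0,1]$ is chosen below.

By symmetry, $v^*=0$ outside $\{\oplus,\ominus\}$. Hence $\sigma$ vanishes except at $y$, where $\sigma^2=\gamma^2H$. Put
$$Y_k=\widetilde w_k(y),\qquad \nu=\gamma\sqrt{H/M},\qquad \lambda=\gamma^{2m+5},\qquad h=\frac\lambda{1-\lambda}.$$
The next lemma, proven in Appendix D, shows that $Y$ drops at odd iterations.

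**Lemma 5.** There is an absolute constant $c_0\in(0,1)$ such that, under schedule (1), for all sufficiently large $m$ and every odd $j$,
$$\mathbb E\,\big|Y_{j-1}-Y_j-c_0h\nu\big|\le C\nu\big(hm^{-3/2}+hL^{-1/2}+\sqrt{1+h}\big).$$
Neither $C$ nor the threshold for $m$ depends on any other parameter.

*Proof of Theorem 3.* Fix $m$ so that Lemma 5 applies and $Cm^{-3/2}\le c_0/40$. The number of states is now an absolute constant. So is $\iota$, if we take $\delta=1/2$. The hypotheses imply $H\ge c_2$, so for large $c_2$ we have $H/(4m+10)\le h\le H$. Set $\phi=c_0h\nu/(4L)$, which is at most $1$.

Choose $i\in\{1,2\}$ so that $j=K-i$ is odd. Lemma 3 gives $\mathbb E|Y_{j-1}|\le CH\nu\sqrt L$. Lemma 4 gives $\mathbb E|w_k(y)-Y_k|\le C\theta H\nu$ for $k\in\{j-1,j\}$. Together with Lemma 5,
$$\mathbb E\,\big|\gamma w_{j-1}(y)-w_j(y)-c_0h\nu\big|\le h\nu\Big[\frac{c_0}{40}+C\Big(\frac1{\sqrt L}+\frac1{\sqrt H}+\frac{\sqrt L}H+\theta\Big)\Big].$$
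Each of the four terms in the parentheses is $O(c_2^{-1/2})$. For large $c_2$, the right side is therefore at most $c_0h\nu/20$. By Markov's inequality, with probability at least $0.9$,
$$\gamma w_{j-1}(y)-w_j(y)\ge c_0h\nu/2=2L\phi .$$

Deterministic transitions have no sampling error, so (3) gives $s_k(u_i,\text{go})=\gamma^iw_{k-i}(y)$. On the event above,
$$s_K(u_i,\text{stay})-s_K(u_i,\text{go})\ge-L\phi+\gamma^i\big(\gamma w_{j-1}(y)-w_j(y)\big)>0 .$$
Thus $\pi_K$ stays at $u_i$ forever. It loses $H\phi\ge H^{5/2}/(c_2L\sqrt M)$. ∎

## 6 Conclusion

With a constant batch, the last policy of MDVI is nearly minimax optimal once the memory reaches the effective horizon. The non-stationary policy is then unnecessary. This guarantee depends on the stationarity of the sampling noise as well as its size, and it can be destroyed by enlarging some batches. A guarantee that is uniform over batch schedules requires memory of order $H^2$.

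Two limitations remain. Our proof uses independence of the samples across state-action pairs, so it does not cover simulators with shared random seeds. It also leaves open whether the last policy at $\alpha=\gamma$ is optimal for $\varepsilon\gg1/\sqrt H$.

# Appendix

## A Tools from Probability Theory

We use four known facts, in which $p\ge2$.

- **(F1)** (Rio, 2009a.) A sum $\Sigma$ of independent centered variables bounded by $b$ can be coupled with a centered Gaussian $\Gamma$ of the same variance so that $\mathbb E\exp(|\Sigma-\Gamma|/(Cb))\le2$.
- **(F2)** (A consequence of Bernstein's inequality.) If the $\xi_j$ are independent and centered with $\mathbb Ee^{|\xi_j|/b}\le2$, then $\|\sum_ja_j\xi_j\|_{L^p}\le Cpb|a|_2$.
- **(F3)** (Rio, 2009b.) Martingale differences satisfy $\|\sum_j\xi_j\|_{L^p}^2\le(p-1)\sum_j\|\xi_j\|_{L^p}^2$.
- **(F4)** (Gaussian Poincaré inequality; Boucheron et al., 2013.) A $b$-Lipschitz function of independent standard Gaussians has variance at most $b^2$.

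Lemma 1 follows from a statement about selecting one of many correlated Gaussians.

**Lemma 6.** Let $(U_i,V_i)_{i\le n}$ be centered and jointly Gaussian. Suppose that $\operatorname{Var}V_i\le s^2$ and $\operatorname{Cov}(U_i-U_j,V_i-V_j)=0$ for all $i,j$. Let $I$ be the smallest maximizer of $b_i+U_i$. Then $\mathbb Ee^{\lambda V_I}\le e^{\lambda^2s^2/2}$ for all $\lambda\in\mathbb R$.

*Proof.* Put $\Gamma_{li}=\operatorname{Cov}(U_l,V_i)$. Tilting the law by $e^{\lambda V_i}$ shifts each $U_l$ by $\lambda\Gamma_{li}$. Therefore
$$\mathbb E\big[e^{\lambda V_i}\mathbf 1\{I=i\}\big]=e^{\lambda^2\operatorname{Var}(V_i)/2}\,\mathbb P(\mathcal B_i),$$
where $\mathcal B_i$ is the event that $i$ is the smallest maximizer of $l\mapsto b_l+U_l+\lambda\Gamma_{li}$.

These events are disjoint. Indeed, if $i<j$ and both $\mathcal B_i$ and $\mathcal B_j$ occur, then
$$b_i+U_i+\lambda\Gamma_{ii}\ge b_j+U_j+\lambda\Gamma_{ji},\qquad b_j+U_j+\lambda\Gamma_{jj}>b_i+U_i+\lambda\Gamma_{ij}.$$
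Adding the two gives $\lambda\operatorname{Cov}(U_i-U_j,V_i-V_j)>0$, a contradiction. Summing over $i$ proves the claim. ∎

*Proof of Lemma 1.* In this proof, $\pi=3.14\ldots$. By Herglotz's theorem,
$$\mathbb E\,U(k)U(0)^\top=\int_{[-\pi,\pi]}e^{\mathrm ik\omega}\,\Sigma(d\omega)$$
for a positive semidefinite Hermitian matrix measure $\Sigma$. After averaging $\Sigma(d\omega)$ with $\overline{\Sigma(-d\omega)}$, the integral is real for every real $k$. It is then the covariance of a centered stationary Gaussian process on $\mathbb R$ that extends $U$ in law. This process has smooth paths because its spectrum is bounded.

On $[-\pi,\pi]$ we have $|\omega|\le\frac\pi2|e^{\mathrm i\omega}-1|$. Hence $\operatorname{Var}U_i'(t)\le\pi^2\nu^2/4\le4\nu^2$.

The variance of $U_i(t)-U_j(t)$ does not depend on $t$. Differentiating it shows that $U_i(t)-U_j(t)$ is uncorrelated with $U_i'(t)-U_j'(t)$. Thus Lemma 6 applies to $(U(t),U'(t))$ with $s=2\nu$.

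The function $F$ is locally Lipschitz. Wherever it is differentiable, $F'(t)=U'_{I(t)}(t)$, where $I(t)$ is the smallest maximizer. Jensen's inequality gives
$$\mathbb Ee^{\lambda\nabla F(k)}\le\int_{k-1}^k\mathbb Ee^{\lambda U'_{I(t)}(t)}\,dt\le e^{2\lambda^2\nu^2}.\qquad∎$$

## B Total Variance Technique

*Proof of Lemma 2.* Let $f=H-v^*$, which takes values in $[0,2H]$. The Bellman inequality gives $f(x)\le2+\gamma Pf(x,a)$ for every action $a$. Consequently $f(x)^2-(\gamma Pf(x,a))^2\le8H$, and
$$\sigma^2(x,a)=\gamma^2Pf^2(x,a)-(\gamma Pf(x,a))^2\le\gamma Pf^2(x,a)-f(x)^2+8H .$$
Integrate against $\gamma^t\mu_t$ and sum over $t$. The terms in $f^2$ telescope to a nonpositive number, which proves the first claim.

For the second, let $Z_t$ be the maximum of $|Y_t(z)|/\sigma(z)$ over pairs with $\sigma(z)>0$, or zero if there are none. By (2), $[\![Z_t]\!]\le Ca\sqrt\iota$. The Cauchy–Schwarz inequality and the first claim give $\mathcal N(Y)^2\le8H^2\sum_t\gamma^tZ_t^2$. The triangle inequality in $L^{\iota/2}$ completes the proof. ∎

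## C Proof of Lemmas for Theorem 1

### C.1 Proof of Lemma 3 (The Gaussian Surrogate)

We have $\|\widetilde w_k-Lv^*\|_\infty\le\mathcal N(G_k,G_{k-1},\dots)$, so the first bound follows from Lemma 2.

For the second bound, write $\nabla G$ as a convolution:
$$\nabla G=\psi*g,\qquad \psi=\big(1,\,-(1-\alpha),\,-(1-\alpha)\alpha,\,\dots\big),\qquad|\psi|_1=2,\quad|\psi|_2^2\le2.\tag{6}$$
In particular, $\operatorname{Var}\nabla G_k(z)\le2\sigma^2(z)/M$. For any schedule, $\|\nabla\widetilde w_k\|_\infty\le\mathcal N(\nabla G_k,\nabla G_{k-1},\dots)$. Lemma 2 then gives the claim with $J=H^{3/2}$.

Now let the batch be constant. Fix $x$ and an integer $n$. The sequences
$$U_\mu(k)=\sum_{t<n}\gamma^t\langle\mu_t,G_{k-t}\rangle,\qquad\mu\in\mathcal D_x,$$
form a finite, jointly stationary Gaussian family. By independence across pairs, Young's convolution inequality, (6) and Lemma 2,
$$\operatorname{Var}\nabla U_\mu(k)\le\frac4M\sum_{t,z}\gamma^{2t}\mu_t(z)^2\sigma^2(z)\le\frac{32H^2}M .$$
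Apply Lemma 1 with offsets $b_\mu=L\sum_{t<n}\gamma^t\langle\mu_t,r\rangle$, and let $n\to\infty$. Fatou's lemma gives
$$\mathbb Ee^{\lambda\nabla\widetilde w_k(x)}\le e^{64\lambda^2H^2/M}\qquad\text{for all }\lambda\in\mathbb R.$$
Hence $\|\nabla\widetilde w_k(x)\|_{L^\iota}\le CH\sqrt{\iota/M}$, and (2) finishes the proof. ∎

### C.2 Proof of Lemma 4 (Coupling MDVI with the Surrogate)

Apply (F1) independently for each $k\ge1$ and each pair $z$. This couples $g_k(z)$ with the samples so that the variables
$$\xi_k(z)=\gamma(\widehat P_k-P)v^*(z)-g_k(z)$$
are independent and centered, with $\mathbb E\exp(M|\xi_k(z)|/(CH))\le2$. Draw the $g_k$ with $k\le0$ independently of everything else.

Put $\eta=H\sqrt{L\iota/M}$, so that $\eta\le\theta$. By Lemma 3, $[\![w_0-\widetilde w_0]\!]\le HL+C\eta\sqrt H\le e_0$. Comparing (3) with (4) then gives $[\![w_k-\widetilde w_k]\!]\le e_k$ for all $k\geq0$.

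**The value error.** Let $d_k=[\![v_k-v^*]\!]$, so that $d_0\le H$. We have
$$\widetilde w_k-\alpha\widetilde w_{k-1}-v^*=L^{-1}(\widetilde w_k-Lv^*)+\alpha\nabla\widetilde w_k .$$
By Lemma 3, there is an absolute constant $C_0\ge1$ such that, for $k\ge1$,
$$d_k\le u+e_k+e_{k-1},\qquad\text{where } u=C_0\sqrt{\iota/M}\,\big(J+\sqrt{H^3/L}\big).\tag{7}$$

**The noise error.** Decompose
$$E_k-G_k=\sum_{j=1}^k\alpha^{k-j}\xi_j+\gamma\sum_{j=1}^k\alpha^{k-j}(\widehat P_j-P)(v_{j-1}-v^*)-\alpha^kG_0 .$$
By (F2) and (2), the first term has $[\![\cdot]\!]$-norm at most $C\iota H\sqrt L/M\le C\eta u/H$. The last term has norm at most $C\eta\alpha^k\le\alpha^k$.

Each coordinate of the middle term is a martingale sum over individual samples. Iteration $j$ contributes $M_j$ differences, each with $L^\iota$ norm at most $2\alpha^{k-j}d_{j-1}/M_j$. By (F3) and (2),
$$[\![E_k-G_k]\!]\le\frac{C\eta u}H+C\sqrt{\frac\iota M}\Big(\sum_{j=1}^k\alpha^{2(k-j)}d_{j-1}^2\Big)^{1/2}+\alpha^k.\tag{8}$$

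**Induction.** Let $\rho=1-1/(2T)$. Then
$$\rho\ge\tfrac12,\qquad\alpha\le\rho\Big(1-\frac1{2L}\Big),\qquad\gamma\le\rho\Big(1-\frac1{2H}\Big).$$
Let $b=8HL$. We prove that $e_k\le a+b\rho^k$ for a number $a\geq0$ chosen below. The case $k=0$ is clear.

Assume the claim for all indices below $k$. By (7) and $d_0\le H$, we have $d_{j-1}\le u+2a+6b\rho^j$ for $1\le j\le k$. Moreover, $\sum_j\alpha^{2(k-j)}\le L$ and $\sum_j\alpha^{2(k-j)}\rho^{2j}\le2L\rho^{2k}$. Thus (8) gives
$$[\![E_k-G_k]\!]\le\frac{C_1\eta}H\,(u+a+b\rho^k)+\rho^k,\tag{9}$$
where $C_1$ is an absolute constant that does not depend on $a$.

Choose $a=2C_1\eta u$, and assume that $C_1\theta\le1/4$. Since $2L=b/(4H)$,
$$e_k\le\gamma a+\Big(1-\frac1{2H}\Big)b\rho^k+2L\rho^k+\frac a{2H}+\frac{a+b\rho^k}{4H}\le a+b\rho^k .$$
This closes the induction. Inequality (9) also gives $H[\![E_k-G_k]\!]\le a+b\rho^k$.

It remains to bound $a+b\rho^k$. Since $\eta\sqrt{H^3/L}\le\theta H\le\theta J$, we have $a\le C\theta J\sqrt{\iota/M}$. Smallness of $\theta$ ensures that $M\ge\max\{8L,e^3\}$. So $k\ge K-3$ implies $k\ge4T\log M$, and
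$$b\rho^k\le\frac{8HL}{M^2}\le\frac HM\le\theta J\sqrt{\iota/M}.\qquad∎$$

## D Proof of Lemma 5 for Theorem 3 (Oscillation of the Bias)

In this appendix, $g_k$ and $G_k$ denote the coordinates at $y$. Thus $\operatorname{Var}g_k=\nu^2$ for $k\equiv0,1\pmod4$, and $\operatorname{Var}g_k=\nu^2/2$ otherwise.

Define operators on sequences by
$$(Sf)_k=f_{k-2},\qquad B=\frac{1+S}2,\qquad D=\frac{1-S}2 .$$
For a random sequence, let $\|f\|=\sup_k\mathbb E|f_k|$. For a power series $\Phi$ in $S$, we have $\|\Phi f\|\le|\Phi|_1\|f\|$, and $|B|_1=|D|_1=1$. By Lemma 3, $\|Y\|<\infty$.

**Step 1: the loop equation.** The even and odd conditioned binomial laws have generating functions $B^5+D^5$ and $B^5-D^5$. By (4) and (5),
$$\widetilde w(x)=\gamma^{12}S\big(B^5Y+|D^5Y|\big),\qquad Y=G+\gamma^{2m-7}SB^{m-5}\widetilde w(x).$$
Therefore $Y=G+\lambda S^2B^{m-5}(B^5Y+|D^5Y|)$. Iterating the linear part, we obtain
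$$Y=(1+\Lambda B^5)G+\Lambda|D^5Y|,\qquad\text{where }\Lambda=\sum_{l\ge1}\lambda^lS^{2l}B^{ml-5}.\tag{10}$$

The series $S^{2l}B^{ml-5}$ is the generating function of the $l$-th position of a strictly increasing random walk. Such a walk visits each integer at most once, so the coefficients of $\Lambda$ lie in $[0,1]$. They sum to $h$. Hence $|\Lambda|_1=h$ and $|\Lambda|_2^2\le h$.

**Step 2: replacing $D^5Y$ by $D^5G$.** By unimodality of the binomial coefficients,
$$|DB^n|_1=2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}.$$
Using three factors $DB^{\lfloor n/3\rfloor}$ gives $|D^3B^n|_1\le(3/n)^{3/2}$. It follows that
$$\zeta:=|D^3\Lambda|_1\le\sum_{l\ge1}\Big(\frac3{ml-5}\Big)^{3/2}\le Cm^{-3/2}.$$
Take $m$ large enough that $\zeta\le1/2$. By (10),
$$D^5Y-D^5G=D^3\Lambda\big(B^5D^2G+D^2|D^5Y|\big).$$
Since $(DG)_k=(\nabla G_k+\nabla G_{k-1})/2$, equation (6) gives $\|DG\|\le\sqrt2\,\nu$. Thus
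$$\|D^5Y-D^5G\|\le\zeta\big(2\sqrt2\,\nu+\|D^5Y-D^5G\|\big),$$
and so $\|D^5Y-D^5G\|\le6\zeta\nu$. With $Z=\Lambda|D^5G|$, equation (10) yields
$$\big\|Y-(1+\Lambda B^5)G-Z\big\|\le6\zeta h\nu.\tag{11}$$

**Step 3: fluctuations.** By (6) and Young's inequality,
$$\operatorname{Var}\big((1+\Lambda B^5)\nabla G\big)_k\le4\nu^2(1+h).\tag{12}$$
The sequence $D^5G$ is the convolution of $g$ with coefficients of $\ell_1$ norm at most $2$. Hence $Z_k$ is a $2\nu|\Lambda|_2$-Lipschitz function of the standardized variables $g_j$. By (F4), applied to truncations and passed to the $L^2$ limit,
$$\operatorname{Var}Z_k\le4\nu^2h.\tag{13}$$

**Step 4: the mean of $Z$.** The sequence $a_k=\mathbb E|(D^5G)_k|$ has period $4$. So $Ba$ has period $2$ and is fixed by $S$. Every term of $\Lambda$ contains a factor $B$, and therefore
$$\mathbb EZ_k=h\,(a_k+a_{k-2})/2.$$

To compute $a_k$, put $f_k=g_k+g_{k-1}$. Then
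$$2(DG)_k-f_k=-(1-\alpha)g_{k-1}-(1-\alpha^2)G_{k-2},$$
which has variance at most $2\nu^2/L$. Hence $\|D^5G-\frac12D^4f\|\le\nu/\sqrt L$. Furthermore,
$$\tfrac12(D^4f)_k=2^{-5}\big(f_k-4f_{k-2}+6f_{k-4}-4f_{k-6}+f_{k-8}\big).$$
The five terms are independent, so this Gaussian has variance $2^{-10}(38\operatorname{Var}f_k+32\operatorname{Var}f_{k-2})$. The values are as follows.

| $k \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\operatorname{Var}f_k/\nu^2$ | 3/2 | 2 | 3/2 | 1 |
| $(38\operatorname{Var}f_k+32\operatorname{Var}f_{k-2})/\nu^2$ | 105 | 108 | 105 | 102 |

Even and odd iterations have the same average variance, but different average standard deviations. Define
$$c_0=2^{-5}\,\mathbb E|N(0,1)|\,\Big(\sqrt{105}-\frac{\sqrt{108}+\sqrt{102}}2\Big),$$
which is positive by strict concavity of the square root. For odd $j$, we conclude that
$$\big|\mathbb EZ_{j-1}-\mathbb EZ_j-c_0h\nu\big|\le2h\nu/\sqrt L.\tag{14}$$

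Combining (11)–(14) gives
$$\mathbb E\big|Y_{j-1}-Y_j-c_0h\nu\big|\le12\zeta h\nu+6\nu\sqrt{1+h}+2h\nu/\sqrt L,$$
which proves the lemma. ∎
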